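\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\real}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dout}{\mathsf{d}_{\mathrm{out}}}
\newcommand{\Nin}{\mathcal{N}^0_{\mathrm{in}}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assump}{Assumption}[section]

\title{\LARGE\bf Exact and Robust Minimum Energy Leader Following for\\
Heterogeneous Linear Agents on Leader-Rooted Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

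\begin{document}
\maketitle

\begin{abstract}
This paper studies heterogeneous linear time invariant followers that must
reach each sample of an unknown leader, up to given offsets, by the next
sampling time. Some followers receive the sample, and the others only observe
their neighbors. Chung and Kia showed that, on an acyclic digraph and with
full states, every follower can do so with exactly its minimum energy input.
We obtain the same conclusion for output controllable followers that observe
only outputs, on every digraph in which the leader is a global sink. The graph
needs to be fixed and to have this property only for an arbitrarily short time
after each sample. No messages are exchanged, and bounds on the order and
spectral radius of a neighbor can replace its model. The update times of the
algorithm accumulate at the start of each epoch. Without noise or
disturbances, the closed loop has a unique solution, which is the minimum
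energy motion. If the targets lie in known convex sets of diameter at most
$\varrho$, and noise and disturbances are bounded by $\eps\le\varrho$, a
suitable update schedule gives arrival error $O(\eps)$ and squared $L^2$ input
error $O(\varrho^{2-1/\nu}\eps^{1/\nu})$. For known models and full states,
$\nu$ is the largest controllability index of the observed followers. For
known models, two-follower networks show that no deterministic causal law that
is exact without noise attains better orders. We also show that, for
homogeneous followers, the law of Chung and Kia has a unique finite energy
solution if and only if its weight matrix has spectral radius at most $1/2$.
\end{abstract}

\section{Introduction}
In a leader-following problem, a group of agents has to reproduce a signal
that only some of them can access. When the leader is known only through
samples, a natural goal is to reach each sample before the next one is taken.
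A follower that holds the sample can do this with the classical minimum energy
input. A follower that does not hold it seems bound to pay more, since any
time spent on learning the target is time spent on a wrong course. This paper
asks on which networks the extra cost can be avoided entirely, and how large
it becomes when the observations are noisy.

\emph{Literature review}:
Leaders with bounded unknown inputs are tracked by discontinuous feedback
in~\cite{CaoRen,LiLiuRenXie}. Convergence at a prescribed time is obtained
in~\cite{Zuo} for heterogeneous followers on digraphs, by means of distributed
observers for a leader with a known linear model, and in~\cite{AldanaMDVO} by a
dynamic consensus scheme with bounded gains. In~\cite{ZhaoLiuChen},
homogeneous agents on a digraph reach consensus at a specified time by
replanning at instants that accumulate at the deadline. These results concern
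convergence and do not make the input energy over the whole horizon minimal.
Optimal finite-horizon output consensus is solved in~\cite{ThunbergHu} without
prescribing the topology, and~\cite{Yang} gives distributed iterations that
converge to a centralized optimal controller with a terminal constraint. The
use of the motion of a plant to convey a target is studied
in~\cite{ChenGunduz} in a linear-quadratic-Gaussian setting. The sensitivity of
prescribed-time algorithms to noise and their need for large gains are
analyzed in~\cite{AldanaLimits} and~\cite{AbdelAal}, respectively.

The closest work is that of Chung and Kia~\cite{ChungKia}, who posed the
problem considered here. In their algorithm, a follower infers the targets of
its neighbors from their state trajectories. Their main theorem states that
every follower arrives exactly and applies exactly its minimum energy input.
It requires the digraph to be acyclic and fixed during each epoch. A follower
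must either know the models of its neighbors or receive auxiliary signals from
them. Outputs are treated when $C^iB^i$ has full row rank, and the general
output problem is left for future work. The gain is singular at each sampling
time, and no bound is given for the effect of measurement noise. We know of no
later result that keeps the exact minimum energy property without these
restrictions.

\emph{Statement of contributions}:
We give an algorithm that, in the absence of noise and disturbances, has all
three properties asserted in the main theorem of~\cite{ChungKia} under weaker
hypotheses (Theorem~\ref{thm:main}). The digraph may have cycles. It has to be
fixed, with the leader as a global sink, only on some initial part of each
epoch, and it may switch arbitrarily afterwards. The followers may have
different orders, need only be output controllable, and observe only outputs.
Neither the global sink condition nor output controllability can be dropped.
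A follower needs only bounds on the orders and spectral radii of its
neighbors. Cycles would be easy to handle if the followers could relay the
sample instantly or knew a spanning tree, and we assume neither.

The same theorem bounds the effect of bounded noise and disturbances when the
targets lie in known bounded convex sets. These bounds have no counterpart
in~\cite{ChungKia}, even for acyclic graphs. The graph affects their constants
but not their exponents. With known neighbor models, the orders attained in
Corollary~\ref{cor:schedule} are the best possible, in the worst case over
networks, among deterministic causal laws that are exact without noise
(Theorem~\ref{thm:lower}). Finally, Proposition~\ref{prop:old} explains why a
new algorithm is needed. For homogeneous followers it identifies the digraphs
on which the law of~\cite{ChungKia} has a unique finite energy solution, and a
single two-way link can already destroy uniqueness.

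Several ingredients are borrowed. Reading a target from a minimum energy
motion is the idea of~\cite{ChungKia}. Letting repeated averaging outrun the
growth of a gain over shrinking intervals is the idea of~\cite{ZhaoLiuChen}. We
let the intervals accumulate at the start instead of the deadline, so that
infinitely many averaging steps precede every positive time, much as in
coupling from the past~\cite{ProppWilson}. The lower bound uses noise that
imitates a legitimate signal, an argument known from the theory of exact
differentiators~\cite{Levant,SeeberHaimovich}.

\emph{Organization}:
Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem}
states the problem. Section~\ref{sec:main} presents the algorithm and the
results. Section~\ref{sec:examples} works out two examples, and
Section~\ref{sec:conclusion} closes the paper. Theorem~\ref{thm:main} is proved
in Appendix~\ref{app:main}. The remaining longer proofs are in
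Appendix~\ref{app:aux}.

\section{Notations}\label{sec:notation}
\emph{Notation}: The Euclidean norm is $|\cdot|$, and the same symbol gives
the length of an interval or the size of a finite set. The maximum norm of a
vector and the matrix norm it induces are $\|\cdot\|_\infty$. Inequalities
between vectors are entrywise, and $\mathbf 1$ is the vector of ones. The
spectral radius of $A$ is $\operatorname{sr}(A)$. For a function $f$ we write
$\|f\|_I=\sup_{t\in I}|f(t)|$ and $\|f\|_2^2=\int_0^T|f|^2dt$.

\emph{Graph theoretic notations and definitions}: We keep the conventions
of~\cite{ChungKia}. An edge $(i,j)$ of a digraph means that $i$ obtains
information from $j$, and $j$ is then an \emph{out-neighbor} of $i$. We set
$\mathsf a_{ij}=1$ if this edge is present and $\mathsf a_{ij}=0$ if it is not.
The number of followers that are out-neighbors of $i$ is $\dout^i$. A
\emph{global sink} is a node without out-neighbors to which every other node
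has a directed path. A digraph is \emph{leader-rooted} if the leader is a
global sink.

\section{Problem definition}\label{sec:problem}
The $N$ followers obey
\begin{equation}\label{eq:dyn}
\dot x^i=A^ix^i+B^iu^i+w^i,\qquad y^i=C^ix^i,\qquad i\in\{1,\dots,N\},
\end{equation}
with $x^i\in\real^{n^i}$, $u^i\in\real^{m^i}$, $y^i\in\real^p$ and an unknown
disturbance $w^i$. Each follower is \emph{output controllable}, that is,
$C^i[B^i,A^iB^i,\dots,(A^i)^{n^i-1}B^i]$ has rank $p$. The leader is an
arbitrary signal $x^0(t)\in\real^p$, sampled at times $t_0<t_1<\cdots$. The
followers share a clock and know these times, and each knows its own model and
state.

The algorithm restarts at each sampling time from whatever states the
followers have. We therefore consider one epoch $(t_k,t_{k+1}]$ and shift it to
$(0,T]$. Given offsets $F^{i0}\in\real^p$ for this epoch, the objective is
\begin{equation}\label{eq:objective}
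y^i(T)=r^i:=x^0(t_k)-F^{i0},\qquad i\in\{1,\dots,N\},
\end{equation}
with the least possible energy $\|u^i\|_2^2$ for every $i$.

The \emph{informed} followers, which form the set $\Nin$, know their $r^i$ at
time $0$ and are regarded as having an edge to the leader. The other followers
form the set $\UU$, which we take to be nonempty. The followers interact over a
digraph $\GG(t)$. While $(i,j)$ is an edge, follower $i$ knows
$F^{ij}=F^{i0}-F^{j0}=r^j-r^i$ and measures
\[
z^{ij}(t)=y^j(t)+\eta^{ij}(t).
\]
Nothing else passes between followers. The signals $\eta^{ij}$ and $w^i$ are
measurable, with $|\eta^{ij}(t)|\le\eps$ and $|w^i(t)|\le\eps$ for all $t$.

Each $i\in\UU$ knows a closed convex set $\XX^i$ that contains $r^i$. We denote
the Euclidean projection onto it by $\Pi^i$, and we let $\varrho\in(0,\infty]$
bound the diameters of these sets. The choice $\XX^i=\real^p$, which expresses
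no prior knowledge, is allowed when $\eps=0$.

\begin{assump}\label{as:graph}
For some $\delta\in(0,T]$, the digraph $\GG(t)$ is constant on $(0,\delta]$ and,
together with the edges from $\Nin$ to the leader, is leader-rooted.
\end{assump}

The followers do not know $\delta$, and $\GG(t)$ is arbitrary for $t>\delta$.
The setting of the main theorem of~\cite{ChungKia} is the case $C^i=I$,
$\eps=0$, $\XX^i=\real^p$, $\delta=T$ with $\GG$ acyclic.

\section{Main result}\label{sec:main}
In our algorithm each follower repeatedly extrapolates the outputs of its
out-neighbors to time $T$, averages the results, and plans a minimum energy
motion to the point so obtained. We begin with the planning step. Let
\[
\Psi^i(t)=C^i\ee^{A^i(T-t)}B^i,\qquad
R^i(s)=\int_s^T\Psi^i(t)\Psi^i(t)^\top dt .
\]
Output controllability makes $R^i(s)$ positive definite for $s<T$. The next
statement is classical.

\begin{lem}\label{lem:classical}
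Let $w^i=0$, $s\in[0,T)$ and $\xi\in\real^p$. Among the inputs on $(s,T]$ that
lead from $x^i(s)$ to $y^i(T)=\xi$, the unique one of least energy is
$\Psi^i(t)^\top\lambda$, where
$\lambda=R^i(s)^{-1}(\xi-C^i\ee^{A^i(T-s)}x^i(s))$.
\end{lem}
\begin{proof}
This input gives $y^i(T)=\xi$. Any other such input differs from it by some $v$
with $\int_s^T\Psi^iv\,dt=0$, and this $v$ is orthogonal to
$(\Psi^i)^\top\lambda$.
\end{proof}

Hence a follower that knew its target from the start would apply
\begin{equation}\label{eq:ustar}
u^i_\star(t)=\Psi^i(t)^\top\lambda^i_\star,\qquad
\lambda^i_\star=R^i(0)^{-1}\big(r^i-C^i\ee^{A^iT}x^i(0)\big).
\end{equation}
We call a control law \emph{exact} if it yields $u^i=u^i_\star$ for all $i$ when
$\eps=0$.

The outputs of all minimum energy motions of follower $j$, continued to the
whole of $[0,T]$, form the linear space $\YY^j$ of functions
\begin{equation}\label{eq:Y}
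f(t)=C^j\ee^{A^jt}a+\int_0^tC^j\ee^{A^j(t-\tau)}B^j\Psi^j(\tau)^\top\lambda\,d\tau,
\qquad a\in\real^{n^j},\ \lambda\in\real^p .
\end{equation}
The \emph{prediction index} $\nu^j$ is the least integer $\nu\ge0$ such that,
for $f\in\YY^j$,
\[
f(0)=f'(0)=\dots=f^{(\nu)}(0)=0\quad\text{implies}\quad f(T)=0 .
\]

Next we fix the update times. A \emph{schedule} is a sequence of positive
integers $(\kappa_b)_{b\ge0}$ with $|\kappa_{b+1}-\kappa_b|\le1$, shared by all
followers. \emph{Block} $b$ is the interval $(2^{-b-1}T,2^{-b}T]$, and it is cut
into $\kappa_b$ \emph{slots} of equal length. We number all slots backwards in
time as $I_l=(s_{l+1},s_l]$, where $T=s_0>s_1>\cdots\to0$. Thus $I_{l+1}$
immediately precedes $I_l$. The following lemma, proved in
Appendix~\ref{app:aux}, provides the extrapolation step.

\begin{lem}[Predictors]\label{lem:pred}
We have $1\le\nu^j\le2n^j-1$. If $C^j=I$, then $\nu^j$ is the controllability
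index of $(A^j,B^j)$. For each slot $I_l$, in block $b$, there is a map $D_l$
from bounded measurable functions $I_l\to\real^p$ to $\real^p$ such that
\begin{equation}\label{eq:pred}
D_lf=f(T)\ \text{ for } f\in\YY^j,\qquad
|D_lz-D_lz'|\le c_0\,2^{\nu b}\kappa_b^{\sigma-1}\|z-z'\|_{I_l}
\ \text{ for all } z,z',
\end{equation}
with $c_0$ independent of the slot and the schedule. It can be chosen in
either of two ways.
\begin{itemize}
\item[(i)] If the model of $j$ is known, let $D_lz=\hat f(T)$, where
$\hat f\in\YY^j$ is the least squares fit to $z$ on $I_l$. This map is linear
and has $(\nu,\sigma)=(\nu^j,2n^j)$.
\item[(ii)] If only bounds $\bar n\ge n^j$ and $\Lambda\ge\operatorname{sr}(A^j)$
are known, use the map~\eqref{eq:mcshane}. It depends only on $\bar n$,
$\Lambda$, $T$ and the slot, and has $(\nu,\sigma)=(4\bar n-1,4\bar n)$.
\end{itemize}
\end{lem}

Let $D^{ij}_l$ be the predictor that $i\in\UU$ uses for an out-neighbor $j$.
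From now on $\nu$, $\sigma$ and $c_0$ denote the largest values among the
predictors in use. Let $\NN^i_l$ be the set of followers that are out-neighbors
of $i$ throughout $I_l$. At the start of slot $I_l$, follower $i$ selects the
\emph{aim}
\begin{subequations}\label{eq:law}
\begin{equation}\label{eq:aim}
\xi^i_l=\begin{cases}
r^i,& i\in\Nin,\\[2pt]
\Pi^i\Big(\dfrac1{|\NN^i_{l+1}|}\displaystyle\sum_{j\in\NN^i_{l+1}}
\big(D^{ij}_{l+1}z^{ij}-F^{ij}\big)\Big),& i\in\UU,\ \NN^i_{l+1}\ne\emptyset,\\[2pt]
\Pi^i(\xi^i_{l+1}),& i\in\UU,\ \NN^i_{l+1}=\emptyset,
\end{cases}
\end{equation}
and applies
\begin{equation}\label{eq:input}
u^i(t)=\Psi^i(t)^\top R^i(s_{l+1})^{-1}
\big(\xi^i_l-C^i\ee^{A^i(T-s_{l+1})}x^i(s_{l+1})\big),\qquad t\in I_l .
\end{equation}
\end{subequations}
A \emph{solution} consists of absolutely continuous states on $[0,T]$ with the
given initial values, together with aims and inputs, such that~\eqref{eq:law}
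holds and~\eqref{eq:dyn} holds almost everywhere. The law is causal, but there
is no first slot. Existence and uniqueness therefore have to be proved. We
impose no bound on the aims or inputs in the definition.

The graph of Assumption~\ref{as:graph} enters through the substochastic matrix
$W=[\mathsf a_{ij}/\dout^i]_{i,j\in\UU}$. From any node of $\UU$, the uniform
random walk on out-neighbors meets $\Nin$ within $N$ steps with probability at
least $N^{-N}$. Hence $\|W^N\|_\infty\le1-N^{-N}$, and
\begin{equation}\label{eq:kstar}
\kappa_\star:=\min\{\kappa\ge1:\ \|W^\kappa\|_\infty\le2^{-\nu-\sigma-1}\}
\le(\nu+\sigma+1)N^{N+1}.
\end{equation}

\begin{thm}[Minimum energy leader following on leader-rooted digraphs]
\label{thm:main}
Let the followers~\eqref{eq:dyn} be output controllable, let
Assumption~\ref{as:graph} hold, and let the followers apply~\eqref{eq:law}.
Suppose that $\kappa_b<\kappa_\star$ for at most $\beta<\infty$ values of $b$.
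This is true on every such graph if $\kappa_b\to\infty$.

If $\eps=0$, then for all initial states the closed loop has exactly one
solution, and for all followers $i,j$:
\begin{itemize}
\item[(a)] $y^i(T)=x^0(t_k)-F^{i0}$ and $y^j(T)-y^i(T)=F^{ij}$;
\item[(b)] $x^i(t)=\ee^{A^it}x^i(0)+\int_0^t\ee^{A^i(t-\tau)}B^i\Psi^i(\tau)^\top
\lambda^i_\star\,d\tau$ for $t\in[0,T]$;
\item[(c)] $u^i$ equals the minimum energy input~\eqref{eq:ustar} on all of
$(0,T]$.
\end{itemize}
If $0<\eps\le\varrho<\infty$, let
$b_\eps=\lceil\nu^{-1}\log_2(\varrho/\eps)\rceil$. Then:
\begin{itemize}
\item[(d)] a solution exists, and every solution satisfies, for all $i$,
\begin{equation}\label{eq:robust}
|y^i(T)-r^i|\le c\,\eps,\qquad
\|u^i-u^i_\star\|_2^2\le c\,\kappa_{b_\eps}^{2\sigma}\,
\varrho^{2-1/\nu}\eps^{1/\nu}.
\end{equation}
\end{itemize}
The constant $c$ depends only on the models and on $T$, $c_0$, $\nu$, $\sigma$,
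$\delta$, $\beta$ and $\kappa_0$.
\end{thm}

Appendix~\ref{app:main} contains the proof. We comment on the hypotheses and
on the meaning of the bounds before turning to the choice of schedule.

\begin{rem}[The structural hypotheses are necessary]
Without output controllability, some samples cannot be reached at all. Now let
the graph be constant on $(0,\delta]$, and suppose that follower $i$ has no path
to the leader. On this interval, $i$ and the followers to which it has a path
form a closed system in which the sample does not appear. On the other hand,
the restriction of $u^i_\star$ to $(0,\delta]$ is an injective function of the
sample, by~\eqref{eq:ustar} and output controllability. So no causal law can
enforce (c) for two different samples.
\end{rem}

\begin{rem}[Excess energy and successive epochs]
With $v=u^i-u^i_\star$ we have
$\|u^i\|_2^2-\|u^i_\star\|_2^2=\|v\|_2^2+2(\lambda^i_\star)^\top\int_0^T\Psi^iv\,dt$.
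The integral equals $y^i(T)-r^i-\int_0^TC^i\ee^{A^i(T-t)}w^i\,dt$. The excess
energy is therefore $\|v\|_2^2+O(\eps|\lambda^i_\star|)$. The
bounds~\eqref{eq:robust} do not involve the initial states, so arrival errors do
not accumulate from one epoch to the next. For $C^i\ne I$ we make no claim
about the growth of the full state over many epochs.
\end{rem}

\begin{rem}[Accumulating update times]
An exact law must use observations arbitrarily close to time $0$, because
$u^i_\star$ depends on the sample on every initial interval. Like the law
of~\cite{ChungKia}, ours has gains that are unbounded as $t\to0$. When $\eps=0$
the updates cause no switching, since the input is analytic by (c). When
$\eps>0$, finitely many updates suffice, as shown next.
\end{rem}

\begin{cor}[Choice of the schedule]\label{cor:schedule}
For the followers and graphs of Theorem~\ref{thm:main}, each of the following
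schedules gives an exact law. For $0<\eps\le\varrho<\infty$ it gives arrival
error $O(\eps)$ and the stated bound on $\|u^i-u^i_\star\|_2^2$, with constants
independent of $\eps$ and $\varrho$.
\begin{itemize}
\item[(i)] A constant $\kappa_b\ge\kappa_\star$, which needs a bound on $N$ but
not on the noise, gives $O(\varrho^{2-1/\nu}\eps^{1/\nu})$.
\item[(ii)] The schedule $\kappa_b=1+\min\{b,|b-b_\eps|\}$, which needs $b_\eps$
but nothing about the graph, gives $O(\varrho^{2-1/\nu}\eps^{1/\nu})$.
\item[(iii)] The schedule $\kappa_b=b+1$, which needs neither, gives this bound
multiplied by $(2+\log_2(\varrho/\eps))^{2\sigma}$.
\end{itemize}
These bounds, though not exactness, persist if every follower plans only once
on $(0,2^{-b_\eps}T]$, with each $i\in\UU$ aiming at an arbitrary point of
$\XX^i$. There are then $\sum_{b<b_\eps}\kappa_b$ further updates, which in case
(i) is $O(1+\log(\varrho/\eps))$.
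\end{cor}
\begin{proof}
In (i) take $\beta=0$. In (ii) we have $\kappa_0=\kappa_{b_\eps}=1$ and can take
$\beta=3\kappa_\star$. In (iii) take $\beta=\kappa_\star$ and note that
$\kappa_{b_\eps}\le2+\log_2(\varrho/\eps)$. The last assertion is proved at the
end of Appendix~\ref{app:main}.
\end{proof}

With the predictors of Lemma~\ref{lem:pred}(i), the orders in cases (i) and
(ii) of the corollary cannot be improved by any exact law. The next theorem
shows this for every model of the observed follower. The competing law may be
nonlinear and may know the graph, the models, $\varrho$ and $\eps$.

\begin{thm}[Lower bound for exact laws]\label{thm:lower}
Consider two output controllable followers with zero offsets and no
disturbances. Follower $1$ is informed and observes no follower, and follower
$2$ observes only follower $1$. Let $\nu=\nu^1$, and let $\Psi^2(0)$ have full row
rank, as it does for a single integrator. Take any deterministic law in which
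$u^1$ is a function of $x^1(0)$ and the sample, and in which $u^2$ on each
interval $[0,t]$ is a function of $x^2(0)$ and of $z^{21}$ on $[0,t]$. Suppose
that the law is exact for all initial states and all samples of norm at most
$\varrho/2$.

Let $0<\eps\le\varrho<\infty$, and let the initial states and the sample be
zero, so that $r^2=0$ and $u^2_\star=0$. Then each of the inequalities
\[
|y^2(T)|\ge c'\eps,\qquad \|u^2\|_2^2\ge c'\varrho^{2-1/\nu}\eps^{1/\nu}
\]
holds for some noise bounded by $\eps$. Here $c'>0$ depends only on the models
and $T$.
\end{thm}

The proof is in Appendix~\ref{app:aux}. Letting $\varrho\to\infty$ shows that a
law that is exact for all samples has unbounded worst-case energy on this
network for every $\eps>0$. So the assumption $\varrho<\infty$ in statement (d)
cannot be removed.

Finally, we examine the law of~\cite{ChungKia} on graphs with cycles, for which
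its authors make no claim. Let $C^i=I$ and $\eps=0$, and let the graph be fixed
and leader-rooted. Put $M^i(t)=\int_0^t\Psi^i(\Psi^i)^\top d\tau$ and
$G^i=M^i(T)$. Let $\mathit 1^i$ be $1$ for informed followers and $0$ for the
others. In our notation that law reads
\begin{equation}\label{eq:old}
\begin{aligned}
u^i(t)&=\Psi^i(t)^\top(G^i)^{-1}\Big(\frac{\mathit 1^ir^i+\sum_j\mathsf a_{ij}
(\hat r^j(t)-F^{ij})}{\mathit 1^i+\dout^i}-\ee^{A^iT}x^i(0)\Big),\\
\hat r^j(t)&=\ee^{A^jT}x^j(0)+G^jM^j(t)^{-1}
\big(\ee^{A^j(T-t)}x^j(t)-\ee^{A^jT}x^j(0)\big).
\end{aligned}
\end{equation}
Its weight matrix $\Omega\in\real^{N\times N}$ has entries
$\omega_{ij}=\mathsf a_{ij}/(\mathit 1^i+\dout^i)$. The last bracket
in~\eqref{eq:old} equals $\int_0^t\Psi^ju^jd\tau$. In terms of
$v^i=u^i-u^i_\star$, the closed loop is therefore
\begin{equation}\label{eq:olderr}
v^i(t)=\Psi^i(t)^\top(G^i)^{-1}\sum_j\omega_{ij}\,G^jM^j(t)^{-1}
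\int_0^t\Psi^jv^j\,d\tau .
\end{equation}
The desired motion $v=0$ is always a solution, but there may be others.

\begin{prop}[The law of~\cite{ChungKia} on graphs with cycles]\label{prop:old}
In the setting just described, let the followers be homogeneous. The closed
loop under~\eqref{eq:old} has a unique solution with square integrable inputs
if and only if $\operatorname{sr}(\Omega)\le1/2$. If
$\operatorname{sr}(\Omega)>1/2$, it has such solutions with arbitrarily large
arrival error.
\end{prop}

The proof is in Appendix~\ref{app:aux}. Acyclic graphs are those with
$\operatorname{sr}(\Omega)=0$.

\section{Demonstrative examples}\label{sec:examples}
Both examples are solved in closed form.

\subsection{Three followers with one two-way link}
Let $T=1$. Follower $1$ is informed and observes no follower, follower $2$
observes $1$ and $3$, and follower $3$ observes $2$. Then
$\omega_{21}=\omega_{23}=1/2$, $\omega_{32}=1$ and
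$\alpha:=\operatorname{sr}(\Omega)=1/\sqrt2$. For single integrators,
\eqref{eq:olderr} has the square integrable solution
$(v^1,v^2,v^3)=(0,1,\sqrt2)\,t^{\alpha-1}$, along which followers $2$ and $3$
miss their targets.

For heterogeneous followers, even smooth inputs can go astray. Let follower $2$
be the double integrator $(A,B)$ and let follower $3$ be $(SAS^{-1},SB)$, where
\[
S=Q\begin{bmatrix}1&0\\0&1/\gamma\end{bmatrix}Q^{-1},\qquad
Q=\begin{bmatrix}1/2&1/6\\1&1/2\end{bmatrix},\qquad
6\gamma^2+35\gamma+6=0 .
\]
The minimum energy inputs of both are affine in time. From rest, the input
$\phi_1+\phi_2t$ takes them to $Q\phi$ and $SQ\phi$, respectively. Each term
of~\eqref{eq:olderr} fits an affine function to $v^j$ on $[0,t]$, finds the
affine input of follower $i$ with the same end point, and evaluates it at $t$.
The least squares fit of $\tau^2$ on $[0,t]$ is $-t^2/6+t\tau$. So $v^2(t)=t^2$
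produces $v^3(t)=(\gamma-\frac16)t^2$. With $v^1=0$, this in turn produces
$\frac12(\gamma-\frac16)(\frac1\gamma-\frac16)t^2=t^2$ for follower $2$. Hence
\eqref{eq:old} has polynomial solutions that miss the target.

For the law~\eqref{eq:law} on this graph, $W^2=I/2$. If all three followers are
single integrators with known models, then $(\nu,\sigma)=(1,2)$ and
$\kappa_\star=8$. In the second case, with follower $1$ also a double
integrator, $(\nu,\sigma)=(2,4)$ and $\kappa_\star=14$. With this many slots per
block, or with $\kappa_b=b+1$, the minimum energy motion is the only solution.

\subsection{Position tracking for double integrators under noise}
Let $\ddot y^i=u^i$ with $y^i\in\real$, and let only positions be observed and
tracked. Here $C^iB^i=0$, so the output extension in~\cite{ChungKia} does not
apply. We have $\Psi^i(t)=T-t$ and $R^i(s)=(T-s)^3/3$. On a slot that starts at
$s=s_{l+1}$, the input~\eqref{eq:input} is
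\[
u^i(t)=\frac{3(T-t)}{(T-s)^3}\big(\xi^i_l-y^i(s)-(T-s)\dot y^i(s)\big).
\]
The space $\YY^i$ is spanned by $1$, $t$ and $3Tt^2-t^3$. The predictor is thus
a linear regression with three coefficients, and $\nu=2$. Under
Assumption~\ref{as:graph}, schedules (i) and (ii) of
Corollary~\ref{cor:schedule} give arrival error $O(\eps)$ and
$\|u^i-u^i_\star\|_2^2=O(\varrho^{3/2}\eps^{1/2})$. Since $\Psi^i(0)=T\ne0$,
Theorem~\ref{thm:lower} shows that two such followers already force both
orders.

\section{Conclusion}\label{sec:conclusion}
Exact minimum energy following of a sampled leader does not require an acyclic
graph, observation of full states, or exact models of the neighbors. It is
possible for output controllable followers whenever the graph is fixed and
leader-rooted for a short time after each sample. For known models and bounded
targets, we determined the best worst-case orders that an exact law can attain
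under bounded noise. We have not optimized the dependence of the constants on
the network size, and we do not claim that the exponent for unknown models is
sharp. Our lower bound also leaves open what can be gained by laws that give
up exactness in order to signal through their motion.

\appendices
\numberwithin{equation}{section}

\section{Proof of the main result}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The letter $c$ denotes constants, changing from line to line, that depend only
on the quantities listed in the theorem. Put
\[
\mu_b=2^{\nu b}\kappa_b^\sigma,\qquad \theta=2^{\nu+\sigma}.
\]
Since $\kappa_{b+1}\le2\kappa_b$, we have $\mu_{b+1}\le\theta\mu_b$ and
$\mu_{b+1}/\kappa_{b+1}\le\theta\mu_b/\kappa_b$. Let $b_0$ be the least integer
with $2^{-b_0}T\le\delta$. Block $b$ consists of the slots $I_l$ with
$l_b\le l<l_{b+1}$, where $l_0=0$ and $l_{b+1}=l_b+\kappa_b$.

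\emph{Step 1: from aims to inputs.}
Fix a follower and drop its index. For $t\in I_l$ write $\xi(t)=\xi_l$ and
$\underline t=s_{l+1}$. Let $v=u-u_\star$ and
\[
\zeta(t)=C\ee^{A(T-t)}x(t)-r+R(t)\lambda_\star .
\]
By~\eqref{eq:ustar}, $\zeta(0)=0$. Equations~\eqref{eq:input}
and~\eqref{eq:dyn} give
\begin{equation}\label{eq:volterra}
v(t)=\Psi(t)^\top R(\underline t)^{-1}\big(\xi(t)-r-\zeta(\underline t)\big),
\qquad
\zeta(t)=\int_0^t\big(\Psi v+C\ee^{A(T-\tau)}w\big)\,d\tau .
\end{equation}
We have $\underline t\le s_1=T-T/(2\kappa_0)$, so
$R(\underline t)^{-1}\preceq R(s_1)^{-1}$. Thus~\eqref{eq:volterra} is a linear
Volterra equation with bounded coefficients. For any prescribed aims with
$\xi\in L^2$, successive approximation gives a unique continuous $\zeta$, and
hence a unique input and state. Gronwall's inequality for
$t\mapsto\|\zeta\|_{[0,t]}$ gives $\|\zeta\|_{[0,T]}\le c(\|\xi-r\|_2+\eps)$.
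Therefore
\begin{equation}\label{eq:aimtoinput}
\|u-u_\star\|_2\le c\,(\|\xi-r\|_2+\eps).
\end{equation}
The same argument, applied to the difference of the responses to two aim
signals $\xi,\xi'$ with the same $x(0)$ and $w$, gives
\begin{equation}\label{eq:cont}
\|x-x'\|_{[0,T]}\le c\,\|\xi-\xi'\|_2 .
\end{equation}

\emph{Step 2: a recursion for the aim errors.}
Take any solution of the closed loop. Let $f^j_l\in\YY^j$ be the output of the
undisturbed motion that follower $j$ plans at time $s_{l+1}$, continued to
$[0,T]$. By Lemma~\ref{lem:classical}, $f^j_l(T)=\xi^j_l$. On $I_l$ the true and
planned motions have the same initial state and input, so
\begin{equation}\label{eq:plan}
\|y^j-f^j_l\|_{I_l}\le c\,\eps .
\end{equation}
If $I_l$ lies in block $b$, $i\in\UU$ and $j\in\NN^i_l$, then~\eqref{eq:pred}
yields
\begin{equation}\label{eq:decode}
|D^{ij}_lz^{ij}-\xi^j_l|=|D^{ij}_lz^{ij}-D^{ij}_lf^j_l|
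\le c\,\eps\,\mu_b/\kappa_b .
\end{equation}
The large gain of the predictor thus multiplies $\eps$ only. It does not
multiply the aim error of the neighbor.

Let $e_l$ be the vector with entries $|\xi^i_l-r^i|$, $i\in\UU$. The map $\Pi^i$
is nonexpansive and fixes $r^i$. Also $r^i=r^j-F^{ij}$, and informed followers
have zero aim error. Hence~\eqref{eq:aim} and~\eqref{eq:decode} give, for $I_l$
in block $b$,
\begin{equation}\label{eq:rec}
e_l\le W_{l+1}e_{l+1}+c\,\eps\,(\mu_b/\kappa_b)\,\mathbf 1 .
\end{equation}
Here we used that $I_{l+1}$ lies in block $b$ or $b+1$. Row $i$ of $W_l$ has the
entry $1/|\NN^i_l|$ in the columns $j\in\NN^i_l\cap\UU$ and zeros elsewhere. If
$\NN^i_l$ is empty, it is row $i$ of the identity. So $W_l$ is nonnegative with
$\|W_l\|_\infty\le1$, and $W_l=W$ in all blocks $b\ge b_0$.
Iterating~\eqref{eq:rec} at most $\kappa_b$ times, we get
\begin{equation}\label{eq:block}
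\|e_l\|_\infty\le\|W_{l+1}\cdots W_{l_{b+1}}\|_\infty\,\|e_{l_{b+1}}\|_\infty
+c\,\eps\mu_b,\qquad l_b\le l<l_{b+1}.
\end{equation}

\emph{Step 3: solving the recursion.}
Let $E_b=\|e_{l_b}\|_\infty/\mu_b$. We first show that this sequence is bounded,
even if $\varrho=\infty$. Let $y^j_\star\in\YY^j$ be the undisturbed output under
$u^j_\star$, so that $D^{ij}_ly^j_\star=r^j$. In blocks $b\ge b_0$ every
$i\in\UU$ has an out-neighbor. For such $b$ and $l=l_b$,
\eqref{eq:aim} and~\eqref{eq:pred} give
\[
|\xi^i_l-r^i|\le\max_{j\in\NN^i_{l+1}}
|D^{ij}_{l+1}z^{ij}-D^{ij}_{l+1}y^j_\star|
\le c\,\mu_b\Big(\eps+\max_j\|y^j-y^j_\star\|_{[0,T]}\Big).
\]
The last maximum is finite because the states are continuous. So
$\sup_bE_b<\infty$.

Call block $b$ \emph{good} if $b\ge b_0$ and $\kappa_b\ge\kappa_\star$. At most
$\beta+b_0$ blocks are not good. For a good block and $l=l_b$, the product
in~\eqref{eq:block} is $W^{\kappa_b}$, whose norm is at most $1/(2\theta)$
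by~\eqref{eq:kstar}. Dividing~\eqref{eq:block} by $\mu_b$ gives
\[
E_b\le\gamma_bE_{b+1}+c\,\eps,
\]
where $\gamma_b=1/2$ for good blocks and $\gamma_b=\theta$ for the others. Any
product of $m$ consecutive $\gamma_b$ is at most $(2\theta)^{\beta+b_0}2^{-m}$.
Hence
\begin{equation}\label{eq:iter}
E_b\le(2\theta)^{\beta+b_0}\big(2^{-m}E_{b+m}+2c\,\eps\big),\qquad m\ge0 .
\end{equation}
Letting $m\to\infty$ gives $E_b\le c\,\eps$. By~\eqref{eq:block},
\begin{equation}\label{eq:aimbound}
\|e_l\|_\infty\le c\,\eps\,\mu_b\qquad\text{for every slot $I_l$ in block $b$.}
\end{equation}

\emph{Step 4: the case $\eps=0$.}
By~\eqref{eq:aimbound}, every solution has $\xi^i_l=r^i$ for all $i$ and $l$.
Then~\eqref{eq:aimtoinput} gives $u^i=u^i_\star$. Conversely, these aims and
inputs satisfy~\eqref{eq:input} by~\eqref{eq:volterra}. They
satisfy~\eqref{eq:aim} because $D^{ij}_ly^j_\star-F^{ij}=r^i\in\XX^i$. This
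proves existence, uniqueness and (c). Statement (b) follows by variation of
constants, and (a) follows from Lemma~\ref{lem:classical} and
$r^j-r^i=F^{ij}$.

\emph{Step 5: the bounds in (d).}
By~\eqref{eq:plan} with $l=0$ and by~\eqref{eq:aimbound},
\[
|y^i(T)-r^i|\le c\,\eps+|\xi^i_0-r^i|\le c\,\eps .
\]
For $i\in\UU$, both $\xi^i_l$ and $r^i$ lie in $\XX^i$, so
$\|e_l\|_\infty\le\varrho$. We use this bound in the blocks $b\ge b_\eps$
and~\eqref{eq:aimbound} in the others. Since
$\kappa_{b_\eps-m}\le(1+m)\kappa_{b_\eps}$,
\begin{align*}
\|\xi^i-r^i\|_2^2
&\le T2^{-b_\eps}\varrho^2
+c\,\eps^2\sum_{b<b_\eps}2^{(2\nu-1)b}\kappa_b^{2\sigma}\\
&\le T2^{-b_\eps}\varrho^2
+c\,\eps^2\,2^{(2\nu-1)b_\eps}\kappa_{b_\eps}^{2\sigma}
\sum_{m\ge1}2^{-(2\nu-1)m}(1+m)^{2\sigma}.
\end{align*}
The series converges because $\nu\ge1$. Moreover,
$(\varrho/\eps)^{1/\nu}\le2^{b_\eps}\le2(\varrho/\eps)^{1/\nu}$. So the right
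side is at most $c\,\kappa_{b_\eps}^{2\sigma}\varrho^{2-1/\nu}\eps^{1/\nu}$.
Since $\eps^2\le\varrho^{2-1/\nu}\eps^{1/\nu}$, the second bound
in~\eqref{eq:robust} follows from~\eqref{eq:aimtoinput}.

\emph{Step 6: existence in (d).}
The set $\Xi=\prod_{l\ge0}\prod_{i\in\UU}\XX^i$ is convex, and it is compact and
metrizable in the product topology. Given aims in $\Xi$, and the aims $r^i$ for
the informed followers, Step~1 determines all states. The right side
of~\eqref{eq:aim} then defines a new element of $\Xi$. This map is continuous.
Indeed, convergence in $\Xi$ implies $L^2$ convergence of the aim signals by
dominated convergence. The states then converge uniformly by~\eqref{eq:cont},
and each predictor is Lipschitz. A continuous self-map of a nonempty compact
convex subset of a locally convex Hausdorff space has a fixed point, by the
Schauder--Tychonoff theorem. This fixed point gives a solution.
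\end{proof}

\begin{proof}[Proof of the last assertion of Corollary~\ref{cor:schedule}]
There are finitely many updates, so the closed loop has a unique solution.
Step~1 holds with $\underline t=0$ on $(0,2^{-b_\eps}T]$. On the slots in this
interval, \eqref{eq:plan} holds for the motion planned at time $0$.
Hence~\eqref{eq:block} holds for $b<b_\eps$, and~\eqref{eq:iter} holds for
$b+m\le b_\eps$. Now $E_{b_\eps}\le\varrho\,2^{-\nu b_\eps}\le\eps$. Taking
$m=b_\eps-b$ gives $E_b\le c\,\eps$ for $b\le b_\eps$. This yields
$\|e_0\|_\infty\le c\,\eps$, as well as~\eqref{eq:aimbound} for $b<b_\eps$. Step~5
uses nothing more.
\end{proof}

\section{Predictors and converse results}\label{app:aux}
Let $\PP(q,\Lambda)$ be the set of real functions $f$ that satisfy
$\chi(d/dt)f=0$ for some real monic polynomial $\chi$ of degree $q$ whose roots
have modulus at most $\Lambda$. We need a standard estimate of the type studied
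by Tur\'an~\cite{Turan}, and we include its short proof.

\begin{lem}\label{lem:exp}
There is a constant $c_1=c_1(q,\Lambda T)$ with the following property. Let
$f\in\PP(q,\Lambda)$, let $J\subseteq[0,T]$ be an interval of length $h>0$, and
let $s$ lie in the closure of $J$. Then each of the numbers
\[
\|f\|_J,\qquad \Big(\frac1h\int_Jf^2dt\Big)^{1/2},\qquad
\max_{0\le d<q}h^d|f^{(d)}(s)|
\]
is at most $c_1$ times each of the others. Consequently, for every interval
$I\subseteq J$ of positive length,
\begin{equation}\label{eq:turan}
\|f\|_J\le c_1^2\,(|J|/|I|)^{q-1}\|f\|_I .
\end{equation}
\end{lem}
\begin{proof}
Rescaling $J$ to $[0,1]$ turns $f$ into a function in $\PP(q,\Lambda T)$. If the
third number is zero, then $f=0$, so we may normalize it to one. The
polynomial, the base point in $[0,1]$ and the $q$ derivatives at that point then
range over a compact set. The first two numbers are continuous functions of
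these data. They are positive, because a nonzero solution does not vanish on an
interval. So they are bounded above and bounded away from zero.
For~\eqref{eq:turan}, choose $s\in I$ and apply the first assertion to $J$ and
to $I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
We drop the index $j$. A function~\eqref{eq:Y} has the form $f=Cx$, where
\[
\dot x=Ax+BB^\top\psi,\qquad \dot\psi=-A^\top\psi,\qquad
x(0)=a,\quad \psi(T)=C^\top\lambda .
\]
The eigenvalues of this system are those of $A$ and of $-A$. By the
Cayley--Hamilton theorem, each component of $f$ lies in
$\PP(2n,\operatorname{sr}(A))$. Hence the prediction index is at most $2n-1$. It
is at least $1$, because $a=0$ and $\lambda\ne0$ give $f(0)=0$ and
$f(T)=R(0)\lambda\ne0$.

Let $C=I$. Then $f(0)=\dots=f^{(\nu)}(0)=0$ if and only if $a=0$ and
$B^\top(A^\top)^d\psi(0)=0$ for $0\le d<\nu$. The vector $\psi(0)$ ranges over
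$\real^n$, and for $a=0$ we have $f(T)=0$ if and only if $\psi(0)=0$. So the
prediction index is the least $\nu$ for which $[B,\dots,A^{\nu-1}B]$ has rank
$n$. This is the controllability index.

(i) Let $\nu$ be the prediction index. By its definition, on $\YY$ the value
$f(T)$ is a linear function of $f(0),\dots,f^{(\nu)}(0)$. Put $J=[0,2^{-b}T]$, so
that $|J|/|I_l|=2\kappa_b$. Applying Lemma~\ref{lem:exp} to each component gives,
for $f\in\YY$,
\[
|f(T)|\le c\max_{d\le\nu}|f^{(d)}(0)|
\le c\,2^{\nu b}\|f\|_J
\le c\,2^{\nu b}\kappa_b^{2n-1}\Big(\frac1{|I_l|}\int_{I_l}|f|^2dt\Big)^{1/2},
\]
with constants that depend only on the model and $T$. An element of $\YY$ is
determined by its restriction to $I_l$, so the least squares fit $\hat f$ of $z$
is well defined. It is an orthogonal projection in $L^2(I_l)$. Hence it is
linear in $z$, it fixes $\YY$, and its root mean square is at most
$\|z\|_{I_l}$. This proves~\eqref{eq:pred}.

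(ii) We treat each component separately. The components of functions in $\YY$
lie in $\PP:=\PP(2\bar n,\Lambda)$, and the difference of two elements of $\PP$
lies in $\PP(4\bar n,\Lambda)$. By~\eqref{eq:turan} with $J=[0,T]$, all
$f,g\in\PP$ satisfy
\[
|f(T)-g(T)|\le L\|f-g\|_{I_l},\qquad
L=c_1(4\bar n,\Lambda T)^2\,(2^{b+1}\kappa_b)^{4\bar n-1}.
\]
Following McShane~\cite{McShane}, we define for scalar $z$
\begin{equation}\label{eq:mcshane}
D_lz=\inf_{g\in\PP}\big\{g(T)+L\|z-g\|_{I_l}\big\}.
\end{equation}
If $z=f\in\PP$, every term is at least $f(T)$, with equality for $g=f$. Each term
is $L$-Lipschitz in $z$. So the infimum is finite for every $z$ and is
$L$-Lipschitz. This proves~\eqref{eq:pred}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the minimality of $\nu$, there is $f\in\YY^1$ with $f^{(d)}(0)=0$ for $d<\nu$
and $|f(T)|=1/2$. Let $(a,\lambda)$ generate it in~\eqref{eq:Y}. Choose $K\ge1$
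with $|f(t)|\le K(t/T)^\nu$ on $[0,T]$, and put
\[
g(t)=\Psi^2(t)^\top R^2(0)^{-1}f(T).
\]
The rank assumption gives $g(0)\ne0$. Hence there is $c_2>0$ with
$\int_0^\tau|g|^2dt\ge c_2\tau$ for all $\tau\in(0,T]$.

For $0<\gamma\le\varrho$, consider the noise-free run with $x^1(0)=\gamma a$,
$x^2(0)=0$ and sample $\gamma f(T)$. In this run $\lambda^1_\star=\gamma\lambda$,
so exactness gives $z^{21}=\gamma f$ and $u^2=\gamma g$. By causality, whenever
follower $2$ starts at zero and measures $\gamma f$ on $[0,\tau]$, it applies
$\gamma g$ on $[0,\tau]$.

Now let the initial states and the sample be zero. The input of follower $1$
does not depend on the noise, so $y^1=0$ and $z^{21}=\eta^{21}$. The noise
$\eta^{21}=(\eps/K)f$ is bounded by $\eps$. It gives $u^2=(\eps/K)g$, and hence
$|y^2(T)|=\eps/(2K)$.

Next let $\tau=T(\eps/(K\varrho))^{1/\nu}\le T$. The noise that equals $\varrho f$
on $[0,\tau]$ and zero afterwards is also bounded by $\eps$. It gives
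\[
\|u^2\|_2^2\ge\varrho^2\int_0^\tau|g|^2dt
\ge c_2TK^{-1/\nu}\varrho^{2-1/\nu}\eps^{1/\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
For homogeneous followers, \eqref{eq:olderr} becomes
$v^i=\sum_j\omega_{ij}\KK v^j$, where
\[
(\KK v)(t)=\Psi(t)^\top M(t)^{-1}g(t),\qquad g(t)=\int_0^t\Psi v\,d\tau .
\]
For a complex-valued $v\in L^2$, put $V=g^*M^{-1}g$, where $^*$ is the conjugate
transpose. Then $V(t)$ is the squared norm of the orthogonal projection of $v$
in $L^2(0,t)$ onto the functions $\Psi^\top\lambda$. Hence
$0\le V(t)\le\int_0^t|v|^2d\tau$, and $V(0^+)=0$. Differentiation gives a
continuous-time form of the recursive residual identity of least
squares~\cite{BDE}:
\begin{equation}\label{eq:V}
\dot V=2\operatorname{Re}\big((\KK v)^*v\big)-|\KK v|^2 .
\end{equation}

Suppose that $\operatorname{sr}(\Omega)\le1/2$. If $v=\alpha\KK v$ for an
eigenvalue $\alpha$ of $\Omega$, then~\eqref{eq:V} gives
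$\dot V=(2\operatorname{Re}\alpha-1)|\KK v|^2\le0$. So $V=0$, which gives $g=0$
and then $v=0$. Now bring $\Omega$ to upper triangular form by a complex change
of basis. Applying this observation to the transformed components, from the
last to the first, shows that all $v^i$ vanish.

Suppose that $\alpha=\operatorname{sr}(\Omega)>1/2$. By the Perron--Frobenius
theorem, $\Omega\pi=\alpha\pi$ for some real $\pi\ne0$. Choose any real $g(T)$
and solve the linear equation
\[
\dot g=\alpha\Psi\varphi,\qquad \varphi:=\Psi^\top M^{-1}g,
\]
backwards on $(0,T]$. The function $V=g^\top M^{-1}g$ is nonnegative and
satisfies $\dot V=(2\alpha-1)|\varphi|^2$. Hence $V\le V(T)$ and
$\varphi\in L^2$. Since $M(t)\to0$ as $t\to0$ and $V$ is bounded, we also have
$g(0^+)=0$. Thus $v=\alpha\varphi$ satisfies $g(t)=\int_0^t\Psi v\,d\tau$ and
$\KK v=\varphi$. The functions $v^i=\pi_iv$ are therefore a square integrable
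solution of~\eqref{eq:olderr}. Their arrival errors are
$x^i(T)-r^i=\pi_ig(T)$, and $g(T)$ was arbitrary.
\end{proof}

\end{document}
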